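# A short proof of the validity of the parametric bootstrap for goodness-of-fit testing under the information identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Genest and Rémillard asserts that, for smooth parametric families and regular estimators, a goodness-of-fit process and its parametric bootstrap version converge jointly to independent copies of one limit. The published proof tacitly uses two further conditions: the information identity, and tightness of the goodness-of-fit process in the Skorohod topology. The second is automatic when the limit of the nonparametric estimation process has continuous paths. Under these conditions, a short and self-contained proof is given here. It rests on a single lower bound and uses neither contiguity, nor Le Cam's lemmas, nor characteristic functions. The two-level bootstrap is handled by the same bound, as a one-level bootstrap of a randomized statistic. Examples show that the theorem is false if either tacit condition is left out.

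*MSC:* 62F05; 62F40

*Keywords:* Fatou's lemma; Goodness-of-fit test; Information identity; Parametric bootstrap; Randomized statistic

## 1. Introduction

Let $U_1,\dots,U_n$ be independent observations from a law $P$ on $\mathbb R^d$, and consider the hypothesis

$$H_0\colon\ P\in\mathcal P=\{P_\theta\colon\theta\in\mathcal O\},$$

where $\mathcal O\subset\mathbb R^k$ is open. Many tests of $H_0$ focus on a function $A$ attached to $P$, such as its distribution function or its copula, which equals $A_\theta$ when $P=P_\theta$. From a nonparametric estimator $A_n$ of $A$ and an estimator $\theta_n$ of $\theta$, one forms

$$\mathbb G_n=n^{1/2}(A_n-A_{\theta_n})$$

and rejects $H_0$ when a continuous functional of $\mathbb G_n$ is large. The null distribution of such a statistic usually involves the unknown parameter.

### 1.1. *The parametric bootstrap*

A standard remedy is to draw a new sample from $P_{\theta_n}$, to recompute the estimators, and to calibrate the test with

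$$\mathbb G_n^*=n^{1/2}(A_n^*-A_{\theta_n^*}).$$

This procedure was justified for empirical distribution functions by Stute et al. [11] and Henze [8]. Genest and Rémillard [6] treated abstract estimators, thereby covering rank-based tests for copulas. They also introduced a two-level version in which $A_{\theta_n}$ is obtained by simulation. Time series are considered by Rémillard [10]. For the link between joint and conditional formulations of bootstrap validity, see Bücher and Kojadinovic [4].

### 1.2. *Motivation for the present work*

The argument in [6] expands a likelihood ratio, establishes contiguity, applies Le Cam's third lemma, and identifies the limit through characteristic functions. For the two-level procedure, all of this is repeated with five samples and a product of three likelihood ratios.

The shortest alternative of which I am aware combines textbook results [12, Chapters 6, 7 and 18] with the approach of Beran [1,2]. One expands the likelihood ratio along every sequence $\theta_0+n^{-1/2}h_n$ with $h_n\to h$ and deduces contiguity from Le Cam's first lemma. The third lemma gives the finite-dimensional limits, and contiguity gives tightness. An extended continuous mapping argument then allows $h_n$ to be random.

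Among related contributions, Hallin et al. [7, Appendix B] treat a univariate Wasserstein statistic under differentiability in quadratic mean. Derumigny et al. [5] develop a general theory which starts from conditional convergence of the bootstrap process.

### 1.3. *Objective and outline of the paper*

The aim of this note is to show that everything after the initial Taylor expansion can be replaced by one inequality. Let $X_n$ be computed from the data, let $Y_n^*$ be a statistic of the bootstrap sample, and let $Y_n$ be the same statistic of an independent sample from $P$. For bounded continuous $f\ge0$, and under the conditions of Lemma 1 and the information identity, the inequality reads

$$\liminf_{n\to\infty}\mathrm E f(X_n,Y_n^*)\ \ge\ \liminf_{n\to\infty}\mathrm E\{L_nf(X_n,Y_n)\}\ \ge\ \mathrm E f(X,Y+b\Theta).$$

Here $L_n$ is a likelihood ratio, $\Theta$ is the limit of $n^{1/2}(\theta_n-\theta_0)$, and $b$ is the covariance of $Y$ with the limiting score. Three economies result.

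(a) The bound already is the desired joint weak convergence. There is no contiguity to establish, no separate study of finite-dimensional laws or of bootstrap tightness, and no passage from fixed to random parameters.

(b) It applies directly to $Y_n=\mathbb G_n$, for which $b=0$. The bootstrap process is never linearized.

(c) It allows $Y_n$ to be randomized. The two-level bootstrap is then a one-level bootstrap and needs no new likelihood calculation.

The ingredients are classical. The expansion is the usual one, also used in [6]. The passage from lower bounds to weak convergence is borrowed from the textbook proof of Le Cam's third lemma [12, Theorem 6.6], and the Gaussian computation is the Cameron–Martin formula. All three are worked out below.

It must be stressed that Theorems 1 and 2 of [6] need two conditions which are used in their proofs but omitted from their statements. *As printed, Theorem 1 of [6] is false.* All conclusions of both theorems are proved here with these two conditions restored and no others added.

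The theorems are stated in Sections 2 and 3, and Section 4 shows that the two conditions cannot be removed. The proofs of the theorems occupy Appendices A–C. The last two appendices serve Section 4 only.

## 2. Validity of the one-level parametric bootstrap

The smoothness requirements on the model are those of [6].

***Definition 1.*** *The family $\mathcal P$ is in the class $\mathcal S(\lambda)$ if each $P_\theta$ has a $\lambda$-density $p_\theta$, with gradient (row) vector $\dot p_\theta$ and Hessian $\ddot p_\theta$ in $\theta$, and if each $\theta_0\in\mathcal O$ has a neighborhood $\mathcal N$ such that:*

1.1. *$P_{\theta_0}$-almost surely, $\dot p_\theta/p_\theta$ and $\ddot p_\theta/p_\theta$ are continuous at $\theta_0$;*

1.2. *$\|\dot p_\theta\|\le g_0$ for all $\theta\in\mathcal N$, where $g_0$ is $\lambda$-integrable;*

1.3. *$\|\dot p_\theta\|^2\le g_1p_\theta^2$ and $\|\ddot p_\theta\|\le g_2p_\theta$ for all $\theta\in\mathcal N$, where $g_1,g_2$ are finite and $P_{\theta_0}$-integrable.*

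The true value is $\theta_0$, and this subscript is dropped: $P=P_{\theta_0}$, $p=p_{\theta_0}$, $A=A_{\theta_0}$, etc. The score $\psi=\dot p^\top/p$ has mean zero by Condition 1.2. Hence

$$\mathbb W_{P,n}=n^{-1/2}\sum_{i=1}^n\psi(U_i)\rightsquigarrow\mathbb W_P\sim\mathcal N(0,I_P),\qquad I_P=\int\psi\psi^\top\,\mathrm dP.$$

The Hessian of $\log p_\theta$ at $\theta_0$ has mean $B_P-I_P$, where

$$B_P=\int\ddot p\,\mathrm d\lambda .$$

The *information identity* is the equation $B_P=0$.

Let $\mathcal T\subset[-\infty,\infty]^r$ be a closed rectangle and let $\mathcal D=\mathcal D(\mathcal T;\mathbb R^s)$ be the space of càdlàg functions with the Skorohod topology. The map $\theta\mapsto A_\theta\in\mathcal D$ is assumed to be Fréchet differentiable, viz.

$$\sup_{t\in\mathcal T}\|A_{\theta_0+v}(t)-A(t)-\dot A(t)v\|=\mathrm o(\|v\|),\qquad v\to0.\tag{1}$$

Given estimators $A_n\in\mathcal D$ and $\theta_n\in\mathcal O$ based on $U_1,\dots,U_n$, put

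$$\mathbb A_n=n^{1/2}(A_n-A),\qquad\Theta_n=n^{1/2}(\theta_n-\theta_0).$$

The basic assumption is that

$$(\mathbb A_n,\Theta_n,\mathbb W_{P,n})\rightsquigarrow(\mathbb A,\Theta,\mathbb W_P)\tag{2}$$

in $\mathcal D\times\mathbb R^k\times\mathbb R^k$, with a centered Gaussian limit. Write

$$a(t)=\mathrm E\{\mathbb A(t)\mathbb W_P^\top\},\qquad\Gamma=\mathrm E(\Theta\mathbb W_P^\top).$$

***Definition 2.*** *The pair $(A_n,\theta_n)$ is regular at $\theta_0$ if* (2) *holds with $a=\dot A$ and $\Gamma=I$. It is $\mathcal P$-regular if it is regular at every $\theta_0\in\mathcal O$. The same terms apply to each estimator separately.*

Given the data, let $U_1^*,\dots,U_n^*$ be a random sample from $P_{\theta_n}$. Let $A_n^*$ and $\theta_n^*$ be the estimators computed from it, and set $\mathbb A_n^*=n^{1/2}(A_n^*-A)$ and $\Theta_n^*=n^{1/2}(\theta_n^*-\theta_0)$. The next statement is the corrected form of Theorem 1 of [6]. It is proved in Appendix B.

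**Theorem 1.** *Suppose that $\mathcal P\in\mathcal S(\lambda)$, that $B_P=0$, and that* (1) *and* (2) *hold. Let $(\mathbb A^\perp,\Theta^\perp)$ be an independent copy of $(\mathbb A,\Theta)$.*

(a) *In $\mathcal D^2\times\mathbb R^{2k}$,*

$$(\mathbb A_n,\mathbb A_n^*,\Theta_n,\Theta_n^*)\rightsquigarrow(\mathbb A,\ \mathbb A^\perp+a\Theta,\ \Theta,\ \Theta^\perp+\Gamma\Theta).$$

(b) *If $(A_n,\theta_n)$ is regular at $\theta_0$ and the sequence $\mathbb G_n$ is tight, then in $\mathcal D^2$,*

$$(\mathbb G_n,\mathbb G_n^*)\rightsquigarrow(\mathbb A-\dot A\Theta,\ \mathbb A^\perp-\dot A\Theta^\perp).$$

***Remark 1.*** *The identity $B_P=0$ enters* [6] *in the proof of its Lemma* 1, *where the average Hessian of the log-likelihood is taken to converge to $-I_P$. It holds, e.g., if $\ddot p_\theta$ is dominated as in Condition* 1.2, *for one can then differentiate $\int p_\theta\,\mathrm d\lambda=1$ twice.*

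***Remark 2.*** *Tightness of $\mathbb G_n$ is plainly necessary for* (b). *It has to be mentioned only because subtraction is not continuous on $\mathcal D^2$. By Lemma* 2, *it is automatic when $\dot A$ is continuous or $\mathbb A$ has continuous paths. The latter is the case in the four applications in* [6].

## 3. A two-level parametric bootstrap

When $A_\theta$ is hard to evaluate, it may be approximated from a simulated sample of size $m$, where $m/n\to\gamma\in(0,\infty)$. Let $\mathcal Q=\{Q_\theta\colon\theta\in\mathcal O\}\in\mathcal S(\nu)$ be the family used for this purpose, with densities $q_\theta$, and put $B_Q=\int\ddot q\,\mathrm d\nu$.

Consider five samples $U,V,V^*,U^*,V^{**}$, of sizes $n,m,m,n,m$. Each is drawn, conditionally on the preceding ones, from

$$P_{\theta_0},\qquad Q_{\theta_0},\qquad Q_{\theta_n},\qquad P_{\theta_n},\qquad Q_{\theta_n^*},$$

respectively. Let $\check A_n,\check A_n^*,\check A_n^{**}$ be the values of one $\mathcal D$-valued estimator on $V,V^*,V^{**}$. Put $\check{\mathbb A}_n=n^{1/2}(\check A_n-A)$, define $\check{\mathbb A}_n^*$ and $\check{\mathbb A}_n^{**}$ likewise, and let

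$$\mathbb W_{Q,n}=n^{-1/2}\sum_{i=1}^m\frac{\dot q^\top(V_i)}{q(V_i)}.$$

The test process and its bootstrap version are now

$$\check{\mathbb G}_n=n^{1/2}(A_n-\check A_n^*),\qquad\check{\mathbb G}_n^*=n^{1/2}(A_n^*-\check A_n^{**}).$$

The corrected form of Theorem 2 of [6] is as follows; see Appendix C for the proof.

**Theorem 2.** *Suppose that $\mathcal P\in\mathcal S(\lambda)$, $\mathcal Q\in\mathcal S(\nu)$, $B_P=B_Q=0$, and*

$$(\mathbb A_n,\check{\mathbb A}_n,\Theta_n,\mathbb W_{P,n},\mathbb W_{Q,n})\rightsquigarrow(\mathbb A,\check{\mathbb A},\Theta,\mathbb W_P,\mathbb W_Q)$$

*with a centered Gaussian limit. Put $\check a(t)=\mathrm E\{\check{\mathbb A}(t)\mathbb W_Q^\top\}$. Let $(\mathbb A^\perp,\Theta^\perp)$ be a copy of $(\mathbb A,\Theta)$ and let $\check{\mathbb A}^\perp,\check{\mathbb A}^{\perp\perp}$ be copies of $\check{\mathbb A}$, these five objects being mutually independent.*

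(a) *With $\Theta^\star=\Theta^\perp+\Gamma\Theta$, the vector $(\mathbb A_n,\mathbb A_n^*,\check{\mathbb A}_n,\check{\mathbb A}_n^*,\check{\mathbb A}_n^{**},\Theta_n,\Theta_n^*)$ converges weakly in $\mathcal D^5\times\mathbb R^{2k}$ to*

$$(\mathbb A,\ \mathbb A^\perp+a\Theta,\ \check{\mathbb A},\ \check{\mathbb A}^\perp+\check a\Theta,\ \check{\mathbb A}^{\perp\perp}+\check a\Theta^\star,\ \Theta,\ \Theta^\star).$$

(b) *If the estimators are regular at $\theta_0$, i.e., $a=\check a=\dot A$ and $\Gamma=I$, and if the sequence $\check{\mathbb G}_n$ is tight, then in $\mathcal D^2$,*

$$(\check{\mathbb G}_n,\check{\mathbb G}_n^*)\rightsquigarrow(\mathbb A-\check{\mathbb A}^\perp-\dot A\Theta,\ \mathbb A^\perp-\check{\mathbb A}^{\perp\perp}-\dot A\Theta^\perp).$$

Here too, tightness is necessary for (b), and it is automatic when $\mathbb A$ has continuous paths.

## 4. Examples

This section shows that neither of the restored conditions follows from the hypotheses printed in [6]. In each construction, an estimator is modified near one parameter value, in the manner of Hodges' superefficient estimator.

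### 4.1. *The information identity*

It is a classical fact that contiguity fails when $P_\theta$ puts mass of order $\|\theta-\theta_0\|^2$ outside the support of $P$. The same effect can be obtained with positive densities by sending this mass to infinity.

***Example 1.*** Take $\mathcal O=(-1/2,1/2)$. Under $P_\theta$, let $U=(\xi,\eta)$ have independent components

$$\xi\sim\mathcal N(\theta,1),\qquad\eta\sim(1-\theta^2)\,\mathcal N(0,1)+\theta^2\,\mathcal N\big(\log(1/|\theta|),1\big),$$

the last term being absent when $\theta=0$. It is checked in Appendix D that this identifiable family belongs to $\mathcal S(\lambda)$ for Lebesgue measure, and that $B_P=-2$ at $\theta_0=0$.

Let $\theta_n$ be the mean of $\xi_1,\dots,\xi_n$ if that mean lies in $\mathcal O$, and $0$ otherwise. Define constant functions on $\mathcal T$ by $A_\theta=\theta$ and $A_n=\theta_n+n^{-1/2}\mathbf 1(E_n)$, where

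$$E_n=\Big\{|\theta_n|\le n^{-1/4},\ \max_{i\le n}\eta_i>\tfrac14\log n\Big\}.$$

The probability of $E_n$ tends to zero under every fixed $\theta$. This is due to the first inequality if $\theta\ne0$, and to the second if $\theta=0$. Moreover, $\xi$ has covariance $1$ with the score. Hence $(A_n,\theta_n)$ is $\mathcal P$-regular and $\mathbb G_n=\mathbf 1(E_n)\rightsquigarrow0$. All hypotheses of Theorem 1 of [6] are met, and either of its conclusions would give $\mathbb G_n^*=\mathbb A_n^*-\Theta_n^*\rightsquigarrow0$.

However, if $\theta=n^{-1/2}h$, then uniformly for $h$ in bounded sets,

$$nP_\theta\big(\eta>\tfrac14\log n\big)\to h^2,\qquad P_\theta^{\otimes n}\big(|\theta_n|\le n^{-1/4}\big)\to1,$$

and so $P_\theta^{\otimes n}(E_n)\to1-e^{-h^2}$. At $\theta_0=0$ one has $\Theta\sim\mathcal N(0,1)$, whence

$$\Pr(\mathbb G_n^*=1)\to1-\mathrm E\,e^{-\Theta^2}=1-3^{-1/2}>0.$$

Both conclusions therefore fail.

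This behavior is not peculiar to the family just considered, as the next result shows. Its proof is in Appendix E.

**Proposition 1.** *Suppose that $\mathcal P\in\mathcal S(\lambda)$ admits a $\mathcal P$-regular estimator $\theta_n$ and that $B_P\neq0$ at $\theta_0$. Take $A_\theta\equiv\theta$. Then there is an estimator $A_n$ such that $(A_n,\theta_n)$ is $\mathcal P$-regular and conclusion* (a) *of Theorem* 1 *fails at $\theta_0$.*

### 4.2. *Tightness*

***Example 2.*** Let $P_\theta=\mathcal N(\theta,1)$, so that $B_P=0$, and let $\theta_n$ be the sample mean. On $\mathcal T=[0,1]$, set $A_\theta=\theta\mathbf 1_{[1/2,1]}$. For $n\ge3$, put $A_n=\theta_n\mathbf 1_{[1/2+1/n,1]}$ if $|\theta_n|\le n^{-1/4}$, and $A_n=A_{\theta_n}$ otherwise.

At every $\theta_0$, (2) holds with $\mathbb A=\Theta\mathbf 1_{[1/2,1]}$, and the pair is regular. Yet at $\theta_0=0$, with probability tending to one,

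$$\mathbb G_n=-\Theta_n\mathbf 1_{[1/2,\,1/2+1/n)}.$$

If this sequence were tight, Lemma 2 would give $\mathbb G_n\rightsquigarrow0$. This is impossible, because its supremum norm converges weakly to $|\Theta|$. Thus $\mathbb G_n$ has no weak limit in $\mathcal D$.

## 5. Conclusion

For families in $\mathcal S(\lambda)$ that satisfy the information identity, the parametric bootstrap shifts any statistic that is asymptotically Gaussian jointly with the score. The shift is $b\Theta$, where $b$ is the limiting covariance of the two. Regularity makes $b$ vanish for the goodness-of-fit process, whether $A_{\theta_n}$ is computed exactly or by simulation. When that process is tight, the validity of both procedures follows.

## Appendix A. Auxiliary results

The following facts about $\mathcal D$ are used; see [3,9]. It is a Polish space whose Borel sets are generated by the evaluation maps. If $x_n\to x$ in $\mathcal D$, then $x_n(t)\to x(t)$ whenever each coordinate of $t$ is an endpoint or lies outside a countable set depending on $x$. If $x$ is continuous, the convergence is uniform.

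Let $m/n\to\gamma\in(0,\infty)$. A *statistic* $Y_n$ of $U_1,\dots,U_m$ takes its values in a finite product of copies of $\mathcal D$ and $\mathbb R$. It may be randomized: it is only required that its conditional law given the sample be a prescribed Markov kernel, which may involve $\theta_0$. Put $W_n=n^{-1/2}\sum_{i=1}^m\psi(U_i)$.

**Lemma 1.** *Let $\mathcal P\in\mathcal S(\lambda)$ and suppose that:*

(i) *for samples from $P$, $(Y_n,W_n)\rightsquigarrow(Y,W)$, a centered Gaussian pair;*

(ii) *$(X_n,H_n)\rightsquigarrow(X,H)$, where $X_n$ takes values in a Polish space and $H_n=n^{1/2}(\vartheta_n-\theta_0)$ for some random $\vartheta_n\in\mathcal O$;*

(iii) *given $(X_n,\vartheta_n)$, $Y_n^*$ is the statistic $Y_n$ computed from a sample $U_1^*,\dots,U_m^*$ from $P_{\vartheta_n}$.*

*Put $b=\mathrm E(YW^\top)$ and let $Y^\perp$ be a copy of $Y$ independent of $(X,H)$. Then for every bounded continuous $f\ge0$,*

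$$\liminf_{n\to\infty}\mathrm Ef(X_n,Y_n^*)\ge\mathrm E\big\{e^{\gamma H^\top B_PH/2}f(X,Y^\perp+bH)\big\}.\tag{A.1}$$

*In particular, if $B_P=0$, then $(X_n,Y_n^*)\rightsquigarrow(X,Y^\perp+bH)$.*

**Proof.** As (i) concerns laws only, take the $P$-sample $U_1,\dots,U_m$ and its statistic $Y_n$ to be independent of $(X_n,\vartheta_n)$. Likewise, take $(Y,W)$ independent of $(X,H)$. Set

$$L_n=\prod_{i=1}^m\frac{p_{\vartheta_n}(U_i)}{p(U_i)}.$$

*Step 1: Taylor's formula.* Take $\mathcal N$ to be a cube. If $p(u)>0$, Condition 1.3 keeps $p_\theta(u)$ positive on $\mathcal N$ and bounds the second derivatives of $\log p_\theta(u)$ by $g_1(u)+g_2(u)$. These derivatives are $P$-almost surely continuous at $\theta_0$, where they form a matrix $\Lambda(u)$ with mean $B_P-I_P$. Therefore

$$r_\delta=\sup_{0<\|v\|\le\delta}\|v\|^{-2}\,\Big|\log\frac{p_{\theta_0+v}}p-v^\top\psi-\tfrac12v^\top\Lambda v\Big|$$

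tends to zero almost surely as $\delta\to0$, and is bounded by a constant multiple of $g_1+g_2$. Hence $\int r_\delta\,\mathrm dP\to0$. On the event $\|\vartheta_n-\theta_0\|\le\delta$, whose probability tends to one,

$$\Big|\log L_n-H_n^\top W_n-\frac1{2n}\sum_{i=1}^mH_n^\top\Lambda(U_i)H_n\Big|\le\frac{\|H_n\|^2}n\sum_{i=1}^mr_\delta(U_i).\tag{A.2}$$

Apply the law of large numbers and let $\delta\to0$. By Slutsky's theorem,

$$(X_n,Y_n,L_n)\rightsquigarrow(X,Y,L),\qquad L=\exp\big\{H^\top W+\tfrac\gamma2H^\top(B_P-I_P)H\big\}.\tag{A.3}$$

*Step 2: Completing the square.* Almost sure convergence of Gaussian variables implies convergence in $L^2$, so $b$ inherits the càdlàg property from $Y$. Fix $h\in\mathbb R^k$ and let $Z=h^\top W$, whose variance is $\sigma^2=\gamma h^\top I_Ph$.

If $\sigma>0$, the residual $R=Y-bhZ/\sigma^2$ is uncorrelated with $Z$, hence independent of it. The weight $e^{Z-\sigma^2/2}$ turns the law of $Z$ into that of $Z+\sigma^2$. As $Y=R+bhZ/\sigma^2$, it follows that for every $x$,

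$$\mathrm E\big\{e^{Z-\sigma^2/2}f(x,Y)\big\}=\mathrm Ef(x,Y+bh).\tag{A.4}$$

This also holds if $\sigma=0$, for then $Z=0$ and $bh=0$.

*Step 3: Fatou's lemma.* Restrict the expectation of $f(X_n,Y_n^*)$ to the event that all $p(U_i^*)$ are positive. A change of density gives

$$\mathrm Ef(X_n,Y_n^*)\ge\mathrm E\{L_nf(X_n,Y_n)\}.$$

By (A.3) and Fatou's lemma for convergence in distribution, the lower limit of the right-hand side is at least $\mathrm E\{Lf(X,Y)\}$. Conditioning on $(X,H)$ and using (A.4) yields (A.1).

If $B_P=0$ and $0\le f\le1$, apply (A.1) to both $f$ and $1-f$ to get $\mathrm Ef(X_n,Y_n^*)\to\mathrm Ef(X,Y^\perp+bH)$. □

The second lemma only serves to accommodate jumps. For continuous limits, it reduces to the continuous mapping theorem.

**Lemma 2.** *Suppose that $(Z_n,Z_n',X_n)\rightsquigarrow(Z,Z',X)$, where $Z_n,Z_n'\in\mathcal D$ and $X_n$ takes values in a Polish space. If $Z_n-Z_n'$ is tight, then $(Z_n-Z_n',X_n)\rightsquigarrow(Z-Z',X)$. Tightness holds whenever $Z$ or $Z'$ has continuous paths.*

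**Proof.** The set $\{(x,y,z)\colon z=x-y\}$ is closed in $\mathcal D^3$, by the pointwise convergence recalled above and right continuity. Thus every weak limit point of the tight sequence $(Z_n,Z_n',Z_n-Z_n',X_n)$ has the law of $(Z,Z',Z-Z',X)$.

For the last claim, note that subtraction is continuous at $(x,y)$ when one of the two functions is continuous, since the time changes needed for the other also serve for the difference. □

## Appendix B. Proof of Theorem 1

For (a), apply Lemma 1 with $m=n$, $\vartheta_n=\theta_n$ and $X_n=Y_n=(\mathbb A_n,\Theta_n)$. Then $H=\Theta$ and $b=(a,\Gamma)$.

For (b), write $\mathbb G_n=\mathbb A_n-n^{1/2}(A_{\theta_n}-A)$. By (1), the subtracted term is $\dot A\Theta_n+\mathrm o_P(1)$, uniformly on $\mathcal T$. Lemma 2 gives

$$(\mathbb G_n,\Theta_n,\mathbb W_{P,n})\rightsquigarrow(\mathbb A-\dot A\Theta,\Theta,\mathbb W_P).$$

Now apply Lemma 1 with $X_n=Y_n=\mathbb G_n$, for which $b=a-\dot A\Gamma=0$. □

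## Appendix C. Proof of Theorem 2

First apply Lemma 1 to the family $\mathcal Q$, with $\vartheta_n=\theta_n$, $Y_n=\check{\mathbb A}_n$ and $X_n=(\mathbb A_n,\Theta_n,\mathbb W_{P,n},\check{\mathbb A}_n)$. This gives

$$(\mathbb A_n,\Theta_n,\mathbb W_{P,n},\check{\mathbb A}_n,\check{\mathbb A}_n^*)\rightsquigarrow(\mathbb A,\Theta,\mathbb W_P,\check{\mathbb A},\check{\mathbb A}^\perp+\check a\Theta).\tag{C.1}$$

As $U$ and $V$ are independent, so are $(\mathbb A,\Theta,\mathbb W_P)$, $\check{\mathbb A}$ and $\check{\mathbb A}^\perp$. The limit in (C.1) is thus centered Gaussian.

Next, observe that $Y_n=(\mathbb A_n,\Theta_n,\check{\mathbb A}_n^*)$ is a randomized statistic of $U_1,\dots,U_n$: one computes the estimators and then simulates from $\mathcal Q$ at the estimated parameter. The same recipe applied to $U_1^*,\dots,U_n^*$ produces $Y_n^*=(\mathbb A_n^*,\Theta_n^*,\check{\mathbb A}_n^{**})$.

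By (C.1), Lemma 1 applies to the family $\mathcal P$, with sample size $n$, $\vartheta_n=\theta_n$, $X_n=(Y_n,\check{\mathbb A}_n)$ and $b=(a,\Gamma,\check a\Gamma)$. Jointly with $X_n$, therefore,

$$Y_n^*\rightsquigarrow(\mathbb A^\perp,\ \Theta^\perp,\ \check{\mathbb A}^{\perp\perp}+\check a\Theta^\perp)+(a\Theta,\ \Gamma\Theta,\ \check a\Gamma\Theta),$$

which is (a).

Similarly, $\check{\mathbb G}_n=\mathbb A_n-\check{\mathbb A}_n^*$ is a randomized statistic of $U_1,\dots,U_n$ whose bootstrap version is $\check{\mathbb G}_n^*$. Under the assumptions of (b), Lemma 2 and (C.1) give

$$(\check{\mathbb G}_n,\Theta_n,\mathbb W_{P,n})\rightsquigarrow(\mathbb A-\check{\mathbb A}^\perp-\dot A\Theta,\Theta,\mathbb W_P).$$

Apply Lemma 1 with $X_n=Y_n=\check{\mathbb G}_n$, for which $b=a-\dot A\Gamma=0$. □

## Appendix D. Smoothness of the family in Example 1

Let $\varphi$ be the standard normal density and $\tau=\log(1/|\theta|)>0$. The letter $C$ denotes absolute constants. One has $p_\theta(x,y)=\varphi(x-\theta)\varphi(y)\rho_\theta(y)$, where

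$$\rho_\theta=1-\theta^2+w_\theta,\qquad w_\theta(y)=\exp\{(y-2)\tau-\tau^2/2\},\qquad w_0=0.$$

With $z=y-2-\tau$, differentiation at $\theta\neq0$ gives

$$\dot w_\theta=-\theta^{-1}zw_\theta,\qquad\ddot w_\theta=\theta^{-2}(z^2+z-1)w_\theta.$$

For fixed $y$, the factor $e^{-\tau^2/2}$ forces $w_\theta$, $\dot w_\theta$ and $\ddot w_\theta$ to vanish as $\theta\to0$. Thus $p_\theta$ is positive and twice continuously differentiable on $\mathcal O$, which gives Condition 1.1. Furthermore,

$$\ddot p_0(x,y)=\{\varphi''(x)-2\varphi(x)\}\varphi(y),$$

so that $B_P=-2$ at $\theta_0=0$.

For Condition 1.2, note that

$$\varphi(y)w_\theta=e^{-2\tau}\varphi(y-\tau),\qquad\varphi(y)|\dot w_\theta|=e^{-\tau}|z|\varphi(y-\tau).$$

Both are at most $Ce^{-\tau-|y-\tau|}\le Ce^{-|y|}$. Hence $|\dot p_\theta(x,y)|\le Ce^{-|x|-|y|}$ for all $\theta\in\mathcal O$.

For Condition 1.3, the bound $\rho_\theta\ge\max(3/4,w_\theta)$ yields

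$$\frac{|\dot w_\theta|+|\ddot w_\theta|}{\rho_\theta}\le Ce^{2\tau}(3+|y|+\tau)^2\min(1,w_\theta).$$

If $\tau\le2|y|+2$, the right-hand side is at most $Ce^{5|y|}$. Otherwise $w_\theta\le e^{-3\tau}$, and it is at most $C$. Consequently,

$$(\dot p_\theta/p_\theta)^2+|\ddot p_\theta/p_\theta|\le C(1+x^2)e^{10|y|}$$

for all $\theta\in\mathcal O$. This bound is integrable under each $P_{\theta_0}$, which is a finite mixture of Gaussian laws.

## Appendix E. Proof of Proposition 1

Taking $f=1$ and $H_n=h$ in (A.1) shows that the symmetric matrix $B_P$ is negative semidefinite. The Gaussian vector $\Theta$ is nondegenerate because $\Gamma=I$. As $B_P\ne0$, it follows that

$$\kappa=\mathrm E\,e^{\Theta^\top B_P\Theta/2}<1.$$

Choose $M$ such that $\Pr(\|\Theta\|\ge M)<1-\kappa$. For large $n$ and $u=(u_1,\dots,u_n)$, let

$$\bar L_n(u)=\sup_{\|h\|\le M}\ \prod_{i=1}^n\frac{p_{\theta_0+n^{-1/2}h}(u_i)}{p(u_i)},$$

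with $\bar L_n(u)=\infty$ if some $p(u_i)=0$. Inequality (A.2) holds simultaneously for all values of $H_n$ of norm at most $M$. Hence $\bar L_n$ is bounded in probability for samples from $P$.

Now define $L_n$ as in the proof of Lemma 1, with $m=n$ and $\vartheta_n=\theta_n$. By (A.3) and (A.4), $L_n\rightsquigarrow L$ with $\mathrm EL=\kappa$. Thus $\lim_n\mathrm E\min(L_n,c)\le\kappa$ for each $c>0$, and one can choose $c_n\to\infty$ so slowly that $\limsup_n\mathrm E\min(L_n,c_n)\le\kappa$. A change of density gives

$$\Pr\{\|\Theta_n\|\le M,\ \bar L_n(U^*)\le c_n\}\le\mathrm E\min(L_n,c_n),$$

whence

$$\liminf_{n\to\infty}\Pr\{\bar L_n(U^*)>c_n\}\ge1-\kappa-\Pr(\|\Theta\|\ge M)>0.\tag{E.1}$$

Fix a unit vector $e\in\mathbb R^k$ and set

$$A_n=\theta_n+n^{-1/2}e\,\mathbf 1\{\bar L_n(U)>c_n,\ \|\theta_n-\theta_0\|\le n^{-1/4}\}.$$

The indicator tends to zero in probability under every $P_\theta$, so $(A_n,\theta_n)$ is $\mathcal P$-regular. If conclusion (a) of Theorem 1 held at $\theta_0$, then $\Theta_n^*$ would be tight and $\mathbb A_n^*-\Theta_n^*\rightsquigarrow0$. Together, these facts would give $\Pr\{\bar L_n(U^*)>c_n\}\to0$, in contradiction with (E.1). □
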